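\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\title{Square-Root Regret from a Black-Box Planner\\ in Non-Episodic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{planner} for a family of Markov decision processes maps a known parameter to a good policy. We ask whether a planner is enough to learn an unknown parameter along a single trajectory, with no resets and no prior. For restless bandits, the reduction of \citet{wang2020} has regret $\tilde\bigO(T^{2/3})$. We prove a worst-case bound of $\bigO(\sqrt T\log^3T)$ for every smooth family that has bounded bias span and admits a pilot estimate. The planner may be approximate. It is called $\bigO(d\log^3T)$ times in dimension $d$, and only on members of the family. We build on the policy mapping analysis of \citet{jung2019ts}. The obstacle to removing their prior is that the optimal average reward can have an arbitrarily sharp local maximum at the true parameter. We show that such a maximum forces a rise at some larger distance, so it suffices to sample models at every dyadic scale. The result applies to restless bandits with arbitrary constraints on the active set, and to partially observable processes with positive kernels.
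\end{abstract}

\section{INTRODUCTION}
Unlike small tabular problems, structured \textit{Markov decision processes} (MDPs) are usually solved by algorithms designed for one family of instances. Restless bandits have index policies and approximation algorithms \citep{guha2010}, and \textit{partially observable} MDPs (POMDPs) have solvers of their own. Such a planner takes the system parameters as input. When they are unknown, one would like to reuse the planner as it is and lose only $\tilde\bigO(\sqrt T)$ reward in $T$ rounds.

Earlier work on the average reward criterion gives up one part of this goal or another. One line requires a stronger planner. For restless bandits, \citet{ortner2012} obtain $\tilde\bigO(\sqrt T)$ regret by optimizing jointly over policies and over a confidence set of exponentially large MDPs. The POMDP algorithms of \citet{aziz2016}, \citet{xiong2022} and \citet{russo2025} also optimize over a confidence set. \citet{agrawal2017} and \citet{xu2020} plan in extended MDPs with additional actions, which a specialized planner need not accept.

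A second line gives up the rate. \citet{wang2020} explore first and then commit to the output of an exact or approximate planner. They obtain $\tilde\bigO(T^{2/3})$ regret for birth-death restless bandits, and they describe the exponent as the cost of low complexity. Later observations concern powers of the transition matrices and are hard to turn into an instance for the planner, so they go unused. A recent bound for restless matchings \citep{matchings} balances exploration and estimation error at the same exponent. \citet{barak2026} obtain logarithmic regret, but against the myopic policy and with constants that depend on a gap. General square-root bounds are available in stochastic optimization \citep{agarwal2024,harada2026}, where the problem restarts in every period.

A third line assumes a prior. \citet{jung2019ep} treat the planner as a \textit{policy mapping} and run it on a posterior sample. \citet{jung2019ts} carry this over to non-episodic restless bandits, using the dynamic episodes of \citet{ouyang2017}. Their key observation is that the policy being played need not be optimal for any model. If it satisfies its own Bellman equation with bounded span in the sampled model, then its planned and actual rewards differ only by prediction errors along the trajectory. Their bound is Bayesian, as is that of \citet{jafarnia2022} for POMDPs. On a fixed instance, Thompson sampling with an approximate planner can have linear regret \citep{wang2018}.

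In this paper, we use that observation to obtain a worst-case square-root bound from an unmodified planner. We must replace the identity which says that the sampled and true models have the same expected value. The usual substitute is to show that a perturbed estimate is optimistic with constant probability \citep{agrawal2013,abeille2017}. Without resets, this fails even for two states (Sec.~\ref{sec:planning}). Our main technical contribution, Prop.~\ref{prop:scales}, shows that optimism is restored if the size of the perturbation ranges over all dyadic scales. It needs no mixing assumption on the chain induced by any policy.

\subsection{Main Result}
Let $\rho(\theta)$ be the optimal average reward under the parameter $\theta\in\R^d$, and suppose that the planner secures a fraction $\alpha\in(0,1]$ of it. On the true system $\ts$, the \textit{approximation regret} of a learner with rewards $r_t$ is
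\[
R(T;\ts)=\alpha\rho(\ts)\,T-\E_{\ts}\sum_{t=1}^T r_t .
\]
For $\alpha=1$ this is the usual regret against the optimal policy. We call our algorithm \textit{multi-scale Thompson sampling} (MSTS).

\begin{theorem}\label{thm:main}
For every $\ts$ satisfying Asm.~\ref{asm:smooth}--\ref{asm:planner}, MSTS makes $\bigO(d\log^3T)$ calls to the planner and has
\[
R(T;\ts)=\bigO(\sqrt T\log^3T).
\]
The hidden factor is polynomial in the problem parameters and is given in Sec.~\ref{sec:together}.
\end{theorem}

The exponent is optimal, since stochastic bandits with $\alpha=1$ are a special case \citep{auer2002}. For restless bandits with an exact planner, we verify all four assumptions (Cor.~\ref{cor:rmab}). For an approximate planner, bounded span of its policies remains a hypothesis, as in \citet{jung2019ts}. We have not optimized the polynomial factor.

\section{PRELIMINARIES}
Throughout, $T\ge2$ is known, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_V^2=x^\top Vx$. For nonnegative vectors we write $\Hel^2(p,p')=\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2$. This quantity is subadditive over product distributions and does not increase under a common random map.

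\subsection{Problem Setting}
The state space $\Xi$ is countable, and each state has finitely many actions. In round $t$, the learner sees $\xi_t$ and chooses $a_t$. The pair $z_t=(\xi_t,a_t)$ determines a list of categorical \textit{outcomes}, which are independent given the past and have at most $m$ possible values in total. The learner observes them. Let $Y_t\in\{0,1\}^m$ be the concatenation of their indicator vectors, padded with zeros, and let
\[
p_\theta(z)=\E_\theta[Y_t\mid z_t=z].
\]
The reward $r_t\in[0,1]$ and the next state are drawn from a known law given $(z_t,Y_t)$. The learner can evaluate $p_\theta(z)$ and its Jacobian, and can simulate any given $\theta$. Since the state may encode the entire history, partially observed problems are included.

Our assumptions concern only the ball $\Theta=\{\theta:\|\theta-\ts\|\le1\}$, which the learner does not know.

\begin{assumption}[Smoothness]\label{asm:smooth}
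Each $p_\theta(z)$ is twice continuously differentiable on $\Theta$. For all $z$, all $\theta\in\Theta$ and all unit vectors $u$,
\[
\|\partial_up_\theta(z)\|_1\le1,\qquad
\|\partial_u^2p_\theta(z)\|_1\le1,\qquad
\Hel^2\big(p_\theta(z),p_{\ts}(z)\big)\le\|\theta-\ts\|^2+1/T.
\]
\end{assumption}

\begin{assumption}[Pilot estimate]\label{asm:pilot}
The learner has a procedure that uses at most $\kappa\sqrt T$ rounds in expectation and returns $\theta_0$ such that $\|\theta_0-\ts\|\le T^{-1/4}$ with probability at least $1-1/T$.
\end{assumption}

The unit radius and the unit constants are a normalization. Other values reduce to these by rescaling $\theta$, which changes only $\kappa$. Asm.~\ref{asm:pilot} follows if dedicated exploration estimates $\ts$ at the parametric rate, which is also the premise of explore-then-commit.

\subsection{Policy Mapping}
Let $H\ge1$ be a known number. We write $r$ and $\xi'$ for the reward and the next state.

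\begin{assumption}[Bounded span]\label{asm:span}
For every $\theta\in\Theta$, there is $v_\theta:\Xi\to[0,H]$ such that for all $\xi$,
\begin{equation}\label{eq:opt}
\rho(\theta)+v_\theta(\xi)=\max_a\E_\theta[r+v_\theta(\xi')\mid\xi,a].
\end{equation}
\end{assumption}

Following \citet{jung2019ep}, the planner is a mapping $\mu$ from parameters to stationary deterministic policies.

\begin{assumption}[Planner]\label{asm:planner}
For every $\theta\in\Theta$, there are $J(\theta)\ge\alpha\rho(\theta)$ and $h_\theta:\Xi\to[0,H]$ such that $\pi=\mu(\theta)$ satisfies, for all $\xi$,
\begin{equation}\label{eq:poisson}
J(\theta)+h_\theta(\xi)\le\E_\theta[r+h_\theta(\xi')\mid\xi,\pi(\xi)].
\end{equation}
Either Eq.~\ref{eq:poisson} holds with equality, or the planner reports $J(\theta)$.
\end{assumption}

With equality, Eq.~\ref{eq:poisson} is Condition~1 of \citet{jung2019ts}. We call a planner \textit{exact} if its policy attains the maximum in Eq.~\ref{eq:opt}. An exact planner satisfies Asm.~\ref{asm:planner} with $\alpha=1$. The learner never has access to $v_\theta$ or $h_\theta$.

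\section{ALGORITHM}\label{sec:alg}
Set
\[
\ell=\lceil\log_2(2T)\rceil,\qquad
\epsilon=T^{-1/4},\qquad
\beta=24\sqrt{d\ell},\qquad
\delta=4\sqrt d\,\beta\epsilon .
\]
If $\delta>1$, then $T<96^2d^2\ell\sqrt T$ and every learner satisfies our bound. We therefore assume $\delta\le1$. The \textit{scales} are $s_j=2^j\delta$ for $j=0,\dots,q$, where $q$ is the largest integer with $s_q\le1$. Note that $s_q>1/2$ and $q+1\le\ell$.

MSTS first computes the pilot estimate $\theta_0$. We number the remaining rounds $t=1,2,\dots$. Let $\Phi_t\in\R^{m\times d}$ be the Jacobian of $p_\theta(z_t)$ at $\theta_0$. Every later observation enters the linearized least squares estimate
\begin{equation}\label{eq:ls}
V_t=\epsilon^{-2}I+\sum_{n<t}\Phi_n^\top\Phi_n,\qquad
\hat\theta_t=\theta_0+V_t^{-1}\sum_{n<t}\Phi_n^\top\big(Y_n-p_{\theta_0}(z_n)\big).
\end{equation}
For a candidate $\theta$, let $\hat J(\theta)$ be the value reported by the planner. If none is reported, let it be the average reward in a $T$-step simulation of $\mu(\theta)$ on the system $\theta$.

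\begin{algorithm}[ht]
\caption{Multi-scale Thompson sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} policy mapping $\mu$, span bound $H$, horizon $T$
\STATE Obtain $\theta_0$ from the pilot procedure, and set $t=1$
\FOR{episodes $i=1,2,\dots$}
\STATE Set $t_i=t$
\FOR{$j=0,\dots,q$, each repeated $8\ell$ times independently}
\STATE Draw $g\sim\mathcal N(0,I_d)$ and form the candidate $\theta=\hat\theta_t+2^j\beta V_t^{-1/2}g$
\STATE If $\|g\|\le3\sqrt d$, keep $\theta$, call $\mu(\theta)$, and record the score $\hat J(\theta)-2Hs_j^2$
\ENDFOR
\STATE Let $\theta_i$ be the kept candidate of highest score, and let $\bar s_i$ be its scale
\WHILE{$\det V_t\le2\det V_{t_i}$}
\STATE Play one round of $\mu(\theta_i)$, increment $t$, and update Eq.~\ref{eq:ls}
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

If no candidate is kept or some step is undefined, the learner acts arbitrarily from then on. We will see that this is unlikely.

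Several components come from earlier work. Linearizing around a pilot is the classical one-step estimator, used for bandit optimization by \citet{liu2023}. Inflated Gaussian samples are from \citet{agrawal2013}, and repeated sampling appears in \citet{agrawal2017}. The termination rule is from \citet{abbasi2011}. The score trades value against distance from the estimate, as in the reward-biased estimation of \citet{kumar1982}, which maximizes such a score over all parameters. We show that $\bigO(\log^2T)$ random candidates suffice if they are spread over all scales.

\section{PLANNING PROBLEM}\label{sec:planning}
A candidate is useful if its optimal value is at least $\rho(\ts)-\tilde\bigO(T^{-1/2})$. If the curvature of $\rho$ were bounded below, one of any two opposite perturbations of size $T^{-1/4}$ would qualify. Our assumptions give no such bound.

\textbf{Example.} Take states $\xi=\pm1$, a constant $0<\eta\le1/16$, a scalar parameter $|\theta|\le1/4$, and $\ts=0$. The action \textit{stay} pays a Bernoulli reward of mean $\frac12-\xi\theta$ and changes the state with probability $(\sqrt\eta-\xi\theta)^2$. The action \textit{flip} pays nothing and always changes the state. Asm.~\ref{asm:span} holds with $H=1$, and Asm.~\ref{asm:smooth} holds after rescaling by an absolute constant. The policy that always stays has average reward $\frac12-2\sqrt\eta\,\theta^2/(\eta+\theta^2)$ and bias span $|\theta|/(\eta+\theta^2)$. For $|\theta|\le\eta/4$, the span is at most $1/4$ and the average reward is at least $1/4$, so this policy solves Eq.~\ref{eq:opt}. Hence
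\[
\rho(\pm s)\le\rho(0)-\tfrac12s^{3/2}\qquad\text{at }s=\eta/4 .
\]
For $s=T^{-1/4}$, both perturbations lose order $T^{-3/8}$, which is far more than we can afford.

The loss in this example is caused by a slowly changing state. When $|\theta|$ is much larger than $\eta$, the same state makes flipping profitable, and $\rho(\theta)$ rises above $\rho(0)$. The next result shows that this compensation always occurs.

\begin{proposition}\label{prop:scales}
Under Asm.~\ref{asm:smooth} and \ref{asm:span}, for every $u$ with $\|u\|\le1$ there is $s\in\{\pm s_0,\dots,\pm s_q\}$ such that
\[
\alpha\rho(\ts+su)-2Hs^2\ \ge\ \alpha\rho(\ts)-363\,H(q+1)^2\delta^2 .
\]
\end{proposition}

The error on the right involves only the smallest scale, while the left side pays for the scale actually used. To prove the proposition, we suppose that $\rho$ rises at most quadratically at every scale. The change of the bias function then nearly solves a linear equation whose right side is proportional to $s$. Comparing the scales $s$ and $2s$ cancels this right side. Descending through the scales shows that the change of the bias has small one-step variance, and this variance controls the loss. The details are in App.~\ref{app:scales}.

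\section{REGRET BOUND}\label{sec:regret}
The analysis has three ingredients: \textbf{1)} Prop.~\ref{prop:scales} supplies a candidate of high score, \textbf{2)} Eq.~\ref{eq:poisson} converts its planned value into actual reward, up to prediction errors, and \textbf{3)} the penalty in the score absorbs the part of those errors that grows with the scale. Proofs omitted here are in App.~\ref{app:regret}.

\subsection{Regret Decomposition}
The pilot \textit{succeeds} if $\|\theta_0-\ts\|\le\epsilon$. Episode $i$ is \textit{good} if
\begin{align}
\|\theta_i-\ts\|_{V_{t_i}}&\le\bar s_i/\epsilon,\label{eq:g1}\\
J(\theta_i)-2H\bar s_i^2&\ge\alpha\rho(\ts)-\Gamma,
\qquad\Gamma:=363H\ell^2\delta^2+10H\sqrt{\ell/T}.\label{eq:g2}
\end{align}
Since $V_t\succeq\epsilon^{-2}I$, Eq.~\ref{eq:g1} gives $\|\theta_i-\ts\|\le\bar s_i\le1$, so $\theta_i\in\Theta$.

\begin{lemma}\label{lem:good}
With probability at least $1-4/T$, the pilot succeeds and every episode is good.
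\end{lemma}

Let $\Tc$ consist of the rounds after the pilot and before the first episode that is not good, with $\Tc=\emptyset$ if the pilot fails. Whether $t\in\Tc$ is determined before $Y_t$ is drawn. Write $i$ for the episode of round $t$ and $h_i$ for $h_{\theta_i}$. Each round outside $\Tc$ costs at most one. As in \citet{jung2019ts}, we add and subtract the terms of the Bellman equation of the policy being played:
\begin{equation}\label{eq:decomp}
R(T;\ts)\le\kappa\sqrt T+4+R_0+R_1+R_2,
\end{equation}
where
\begin{align*}
R_0&=\E\sum_{t\in\Tc}\big[\alpha\rho(\ts)-J(\theta_i)+2H\bar s_i^2\big],\\
R_1&=\E\sum_{t\in\Tc}\big[h_i(\xi_{t+1})-h_i(\xi_t)\big],\\
R_2&=\E\sum_{t\in\Tc}\big[J(\theta_i)+h_i(\xi_t)-r_t-h_i(\xi_{t+1})-2H\bar s_i^2\big].
\end{align*}

\textbf{Bounding $R_0$.} Eq.~\ref{eq:g2} gives $R_0\le\Gamma T$.

\textbf{Bounding $R_1$.} The sum over one episode telescopes to at most $H$. Lemma~\ref{lem:episodes} below then gives $R_1\le2Hd\ell$.

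\textbf{Bounding $R_2$.} This term contains the prediction errors. Its bound does not depend on which scales were selected.

\begin{lemma}\label{lem:r2}
$R_2\le Hmd\ell\sqrt T$.
\end{lemma}

\subsection{Bounding the Number of Episodes}
\begin{lemma}\label{lem:episodes}
If the pilot succeeds, then $\log_2(\det V_t/\det V_1)\le d\ell$ for all $t\le T+1$, and there are at most $2d\ell$ episodes.
\end{lemma}
\begin{proof}
Asm.~\ref{asm:smooth} gives $\|\Phi_t\|\le1$, so $V_t\preceq(1+T)V_1$. This proves the first claim. Every completed episode doubles the determinant, so there are at most $1+d\ell$ episodes.
\end{proof}

We may thus stop calling the planner after $2d\ell$ episodes. This caps the number of calls at $16d\ell^3$ even if the pilot fails.

\subsection{Confidence Set}
\begin{lemma}\label{lem:conf}
Given a successful pilot, with probability at least $1-1/T$ we have $\|\hat\theta_t-\ts\|_{V_t}\le\beta/8$ in every round.
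\end{lemma}
\begin{proof}
By Asm.~\ref{asm:smooth}, for all $\theta\in\Theta$,
\begin{equation}\label{eq:taylor}
\|p_\theta(z_t)-p_{\theta_0}(z_t)-\Phi_t(\theta-\theta_0)\|_1\le\tfrac12\|\theta-\theta_0\|^2 .
\end{equation}
Let $b_t$ be the vector inside the norm for $\theta=\ts$, and let $S_t=\sum_{n<t}\Phi_n^\top(Y_n-p_{\ts}(z_n))$. Then
\[
V_t(\hat\theta_t-\ts)=\epsilon^{-2}(\theta_0-\ts)+\sum_{n<t}\Phi_n^\top b_n+S_t .
\]
In the $V_t^{-1}$-norm, the first term is at most $1$. The second is at most $(\sum_{n<t}\|b_n\|^2)^{1/2}\le\epsilon^2\sqrt T/2=1/2$.

For the third, we use the method of mixtures \citep{abbasi2011}. Hoeffding's lemma, applied to each outcome, shows that the conditional expectation of $\exp\langle w,Y_n-p_{\ts}(z_n)\rangle$ is at most $\exp(\|w\|^2/2)$ for every $w$. Hence $\exp(\langle x,S_t\rangle-\frac12\|x\|^2_{V_t-V_1})$ is a supermartingale for every $x$. Integrate over $x\sim\mathcal N(0,V_1^{-1})$ and apply Ville's inequality. With probability at least $1-1/T$, in every round,
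\[
\|S_t\|^2_{V_t^{-1}}\le\log(\det V_t/\det V_1)+2\log T\le3d\ell .
\]
Finally, $3/2+\sqrt{3d\ell}\le3\sqrt{d\ell}=\beta/8$, because $\ell\ge2$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}
Since $\delta^2=96^2d^2\ell/\sqrt T$, we have $\Gamma T=\bigO(Hd^2\ell^3\sqrt T)$. Substituting the three bounds into Eq.~\ref{eq:decomp} proves the theorem.

\begin{restated}[Full statement]
There is an absolute constant $C$ such that, under Asm.~\ref{asm:smooth}--\ref{asm:planner}, MSTS makes at most $16d\ell^3$ calls to the planner and satisfies
\[
R(T;\ts)\le\big(\kappa+Hmd\ell+CHd^2\ell^3\big)\sqrt T,
\qquad\ell=\lceil\log_2(2T)\rceil .
\]
\end{restated}

Besides the pilot and these calls, MSTS uses $\mathrm{poly}(d,m,T)$ arithmetic operations, model evaluations and policy evaluations. It never enumerates states or actions.

\section{APPLICATIONS}
The assumptions are verified for the following two families in App.~\ref{app:apps}.

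\textbf{Restless bandits.} There are $K$ independent arms. Each is an irreducible aperiodic Markov chain on at most $M$ states, and it moves whether or not it is pulled. The learner pulls a set from a given family of sets of size at most $N$, whose union contains every arm. It observes the states of those arms and their rewards, which lie in $[0,1]$. The reward of the round is their sum divided by $N$. The transition matrices and the state-dependent mean rewards are unknown, although some transitions may be known to be impossible. The MDP state lists the last observed state of each arm and the age of that observation. The case $N=1$ contains the model of \citet{wang2020}, and matchings are another possible family.

Let $\tau$ be a known integer such that, for each arm, any two rows of the $\tau$-step transition matrix are within total variation distance $1/4$. Let $D$ bound all expected hitting and return times of a single arm. Here $\Theta$ is a neighborhood of the true instance, consisting of restless bandits that respect the known impossible transitions.

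\begin{corollary}\label{cor:rmab}
Restless bandits satisfy Asm.~\ref{asm:smooth}--\ref{asm:span} for any $H\ge5M\tau(1+\log K)$. With an exact planner, or any planner satisfying Asm.~\ref{asm:planner}, MSTS has
\[
R(T;\ts)=\tilde\bigO\big(K^2M^3(DN^2\tau^2+HM)\sqrt T\big).
\]
\end{corollary}

This lowers the exponent of \citet{wang2020} from $2/3$ to $1/2$ while keeping the work outside the planner polynomial. It needs neither birth-death structure nor monotonicity. Their bound has a smaller polynomial factor, and they state no span condition on the planner.

\textbf{POMDPs.} The hidden states, actions and observations form finite sets, with $m$ observations. The first hidden state is uniform. In hidden state $x$, action $a$ produces an observation $y\sim E(\cdot\mid x,a)$ and, independently, a next state $x'\sim P(\cdot\mid x,a)$. The reward is a known function of $(a,y)$. The MDP state is the history, and $d$ is the number of free entries of $(P,E)$.

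\begin{corollary}\label{cor:pomdp}
Suppose that all entries of the true kernels are at least $2c$, for a known $c>0$. Suppose also that $n$ rounds of exploration suffice to estimate the kernels, up to relabeling hidden states, with Euclidean error $\sqrt{\kappa_0/n}$ and probability at least $1-1/T$. Let $H\ge1/c$. If the planner is exact, or satisfies Asm.~\ref{asm:planner}, on kernels with entries at least $c$, then MSTS has
\[
R(T;\ts)=\tilde\bigO\big((\kappa_0c^{-6}+Hd(d+m))\sqrt T\big).
\]
\end{corollary}

Spectral methods are the standard source of such estimates under rank conditions \citep{aziz2016,xiong2022}. In this setting, a solver for a known POMDP can therefore replace optimistic planning over a confidence set.

\appendix
\section{Proof of Prop.~\ref{prop:scales}}\label{app:scales}
Fix $u$, and let $s$ range over $\{\pm s_0,\dots,\pm s_q\}$. Put
\[
F(s)=\frac\alpha H\big(\rho(\ts+su)-\rho(\ts)\big).
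\]
If $F(s)>2s^2$ for some $s$, the claim holds. From now on, assume that
\begin{equation}\label{eq:norise}
F(s)\le2s^2\quad\text{for every }s.
\end{equation}
Let $\pi^\star$ attain the maximum in Eq.~\ref{eq:opt} for $\ts$. Write $P_s$ and $\bar r_s$ for the transition operator and mean reward of this same policy under $\ts+su$, and let $P=P_0$. With $v_s=v_{\ts+su}$, define
\[
w_s=\frac\alpha H(v_s-v_0),\qquad
f_s=\frac\alpha H\big(\bar r_s+P_sv_0-\bar r_0-Pv_0\big).
\]
Then $|w_s|\le1$. Eq.~\ref{eq:opt} gives $\bar r_s+P_sv_s-v_s\le\rho(\ts+su)$, with equality at zero. Subtracting the two relations, we obtain
\begin{equation}\label{eq:diff}
f_s+P_sw_s-w_s\le F(s).
\end{equation}

\textbf{1. A pointwise inequality.}
The joint law of the outcomes is a product. By Asm.~\ref{asm:smooth} and the product rule, its first and second derivatives along $u$ have $\ell_1$-norm at most $1$ and $2$. The variable $r+v_0(\xi')$ lies within $(H+1)/2\le H$ of a constant. Hence there is a function $f$ on $\Xi$, independent of $s$, with $|f|\le1$ and $|f_s-sf|\le s^2$.

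For bounded $\phi$, let $\sigma(\phi)=(P\phi^2-(P\phi)^2)^{1/2}$ be its one-step standard deviation. Fix a state, and let $p$ and $p'$ be its next-state laws under $P$ and $P_s$. Asm.~\ref{asm:smooth} gives $\Hel^2(p',p)\le s^2+1/T\le2s^2$. Multiply the identity
\[
p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2
\]
by $w_s$ minus its mean under $p$, and sum. Cauchy--Schwarz yields $|(P_s-P)w_s|\le3|s|\sigma(w_s)+4s^2$. Together with Eq.~\ref{eq:diff}, this shows that at every state
\begin{equation}\label{eq:pointwise}
\Delta_s:=(I-P)w_s-sf\ \ge\ -F(s)-3|s|\sigma(w_s)-5s^2 .
\end{equation}

\textbf{2. An invariant average.}
The operator $P$ need not have a stationary distribution. Instead, fix a state $\xi$ and a Banach limit, and let $\nu(\phi)$ be the Banach limit of $(P^n\phi(\xi))_{n\ge0}$. Then $\nu$ is a positive linear functional on bounded functions, with $\nu(1)=1$ and $\nu(P\phi)=\nu(\phi)$.

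The quantity $\|\phi\|_*=\nu(\sigma(\phi)^2)^{1/2}$ is a seminorm, since it comes from a positive semidefinite bilinear form. Cauchy--Schwarz gives $\nu(\sigma(\phi))\le\|\phi\|_*$. By invariance,
\begin{equation}\label{eq:energy}
\|\phi\|_*^2=\nu\big(\phi^2-(P\phi)^2\big)\le2\|\phi\|_\infty\,\nu\big(|(I-P)\phi|\big).
\end{equation}
Define
\[
y_j=\max\{\|w_{s_j}\|_*,\|w_{-s_j}\|_*\}/s_j .
\]

\textbf{3. Opposite perturbations.}
Let $s=\pm s_j$. Invariance gives $\nu(\Delta_s)+\nu(\Delta_{-s})=0$. Averaging Eq.~\ref{eq:pointwise} for both signs therefore yields
\begin{equation}\label{eq:dip}
F(s)+F(-s)\ge-(6y_j+10)s_j^2 .
\end{equation}
By Eq.~\ref{eq:norise} and \ref{eq:pointwise}, the negative parts satisfy $\nu(\Delta_{\pm s}^-)\le(3y_j+7)s_j^2$. Since $|\Delta|=\Delta+2\Delta^-$, we also get
\begin{equation}\label{eq:l1}
\nu(|\Delta_s|)+\nu(|\Delta_{-s}|)\le4(3y_j+7)s_j^2 .
\end{equation}

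\textbf{4. Consecutive scales.}
Let $j<q$, $s=\pm s_j$ and $\phi=w_s-\frac12w_{2s}$. The terms containing $f$ cancel, so $(I-P)\phi=\Delta_s-\frac12\Delta_{2s}$. Also $\|\phi\|_\infty\le3/2$. By Eq.~\ref{eq:energy} and \ref{eq:l1},
\[
\|\phi\|_*^2\le3\big[4(3y_j+7)+8(3y_{j+1}+7)\big]s_j^2 .
\]
The triangle inequality $\|w_s\|_*\le\frac12\|w_{2s}\|_*+\|\phi\|_*$ now gives
\[
y_j\le y_{j+1}+\sqrt{36y_j+72y_{j+1}+252}.
\]
Put $x_j=\sqrt{y_j+3}$. If $x_j\ge x_{j+1}$, the last display implies $x_j^2-x_{j+1}^2\le\sqrt{108}\,x_j$. In either case, $x_j\le x_{j+1}+11$.

At the largest scale, $\|w_{\pm s_q}\|_*\le1$ and $s_q>1/2$, so $x_q\le\sqrt5$. Thus $x_0\le11(q+1)$. By Eq.~\ref{eq:dip} with $j=0$, one of $s=\pm\delta$ satisfies
\[
F(s)-2s^2\ge-(3y_0+7)\delta^2\ge-3x_0^2\delta^2\ge-363(q+1)^2\delta^2 .
\]
Multiplying by $H$ completes the proof.\qed

\section{Regret Bound Proofs}\label{app:regret}
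\subsection{Proof of Lemma~\ref{lem:good}}
Condition on the history at the start of an episode. Suppose that the pilot succeeded and that $\|\hat\theta-\ts\|_V\le\beta/8$, where we omit the index $t_i$. We show that the episode is good with probability at least $1-2/T^2$. There are at most $T$ episodes, so the lemma then follows from Asm.~\ref{asm:pilot}, Lemma~\ref{lem:conf} and a union bound.

\textbf{Distance.} A kept candidate at scale $s_j$ satisfies
\[
\|\theta-\ts\|_V\le3\sqrt d\,2^j\beta+\beta/8\le4\sqrt d\,2^j\beta=s_j/\epsilon .
\]
Every kept candidate therefore satisfies Eq.~\ref{eq:g1} and lies in $\Theta$.

\textbf{A candidate of high value.} Let $G_j$ be the set of $\theta$ such that
\[
\|\theta-\ts\|_V\le2\sqrt d\,2^j\beta
\quad\text{and}\quad
\alpha\rho(\theta)-2Hs_j^2\ge\alpha\rho(\ts)-363H\ell^2\delta^2 .
\]
Let $g\sim\mathcal N(0,I_d)$. By Markov's inequality, $\|g\|\le2\sqrt d$ with probability at least $3/4$. On this event, $u=\beta V^{-1/2}g/\delta$ has norm at most $1/2$. Prop.~\ref{prop:scales} then places one of the points $\ts\pm2^j\beta V^{-1/2}g$ in the corresponding $G_j$. By the symmetry of $g$,
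\[
\sum_{j=0}^q\prob\big(\ts+2^j\beta V^{-1/2}g\in G_j\big)\ge\frac38 .
\]
The algorithm centers its Gaussians at $\hat\theta$ instead of $\ts$. By Pinsker's inequality, this changes the $j$-th probability by at most $\|\hat\theta-\ts\|_V/(2^{j+1}\beta)\le2^{-j}/16$. These changes sum to at most $1/8$, so
\[
\sum_{j=0}^q\prob\big(\hat\theta+2^j\beta V^{-1/2}g\in G_j\big)\ge\frac14 .
\]
There are $8\ell$ independent draws at each scale. The probability that none falls in its set $G_j$ is thus at most $e^{-2\ell}\le T^{-2}$. A draw that falls in $G_j$ has $\|g\|\le2\sqrt d+1/8$, so it is kept.

\textbf{Accuracy of the scores.} A reported value has no error. Otherwise Eq.~\ref{eq:poisson} is an equality. Then $T(\hat J(\theta)-J(\theta))$ is the sum of a boundary term of size at most $H$ and $T$ martingale differences, each with conditional range at most $2H$. By the Azuma--Hoeffding inequality,
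\[
\prob\big(|\hat J(\theta)-J(\theta)|>5H\sqrt{\ell/T}\big)\le2e^{-8\ell}.
\]
Over at most $8\ell^2$ candidates, these probabilities sum to at most $T^{-2}$.

Outside the two failure events, the winner scores at least as much as a candidate in some $G_j$. Since $J\ge\alpha\rho$ and both scores are accurate to $5H\sqrt{\ell/T}$, Eq.~\ref{eq:g2} follows.\qed

\subsection{Proof of Lemma~\ref{lem:r2}}
Fix $t\in\Tc$ and condition on everything before $Y_t$. The $\ell_1$ distance between two product laws is at most the sum of the distances between their factors \citep[App.~B]{jung2019ts}. The variable $r+h_i(\xi')$ has range at most $2H$. By Eq.~\ref{eq:poisson}, the $t$-th summand of $R_2$ has conditional mean at most
\begin{equation}\label{eq:step}
(\E_{\theta_i}-\E_{\ts})[r+h_i(\xi')\mid z_t]-2H\bar s_i^2
\le H\|p_{\theta_i}(z_t)-p_{\ts}(z_t)\|_1-2H\bar s_i^2 .
\end{equation}
Apply Eq.~\ref{eq:taylor} to $\theta_i$ and to $\ts$. The remainders total at most $\frac12(\bar s_i+\epsilon)^2+\frac12\epsilon^2\le\bar s_i^2$, because $\epsilon\le\bar s_i/3$. With $W_t=\|\Phi_tV_{t_i}^{-1/2}\|$, Eq.~\ref{eq:g1} gives
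\[
\|p_{\theta_i}(z_t)-p_{\ts}(z_t)\|_1
\le\frac{\sqrt m\,W_t\bar s_i}{\epsilon}+\bar s_i^2
\le\frac{mW_t^2}{4\epsilon^2}+2\bar s_i^2 .
\]
The last term cancels the penalty, so the right side of Eq.~\ref{eq:step} is at most $Hm\sqrt T\,W_t^2/4$.

Within an episode, $V_t\succeq V_{t_i}$ and $\det V_t\le2\det V_{t_i}$, which imply $V_t\preceq2V_{t_i}$. Hence $W_t^2\le2\omega_t$, where $\omega_t=\|\Phi_tV_t^{-1/2}\|^2\le1$. Moreover,
\[
\omega_t\le2\log(1+\omega_t)\le2\log(\det V_{t+1}/\det V_t).
\]
By Lemma~\ref{lem:episodes}, $\sum_{t\in\Tc}W_t^2\le4d\ell$, and the claim follows.\qed

\section{Proofs for the Applications}\label{app:apps}
In both families, each state-action pair has finitely many successors. To verify Asm.~\ref{asm:span}, it suffices to show that the optimal discounted value $U_\gamma$ has span at most $H$ for every discount factor $\gamma<1$. This is the standard vanishing discount argument \citep{platzman1980}. Indeed, $v=U_\gamma-\inf U_\gamma$ takes values in $[0,H]$ and satisfies
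\[
(1-\gamma)\inf U_\gamma+v(\xi)=\max_a\E_\theta[r+\gamma v(\xi')\mid\xi,a].
\]
Along a diagonal subsequence with $\gamma\to1$, this converges pointwise to Eq.~\ref{eq:opt}.

\subsection{Proof of Cor.~\ref{cor:rmab}}
The learner rounds each observed reward to a random bit with the same mean, which preserves expected regret. The outcome of a pulled arm is its state together with this bit. If the arm was last seen in state $x$, $n$ rounds ago, the outcome has law $e_xP^nE$. Here $P$ is the arm's transition matrix and the stochastic matrix $E$ appends the bit. Thus $m\le2KM$.

\textbf{Parameterization.} Write each row of each $P$ and $E$, restricted to its permitted entries, as the entrywise square of $\bar\chi=\chi/\|\chi\|$. The true vector $\chi^\star$ is the entrywise square root of the true row. Every nonzero $\chi$ gives a valid row, so no lower bound on the probabilities is needed. Let $\theta$ be the concatenation of all the $\chi$, multiplied by
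\[
L=17N\tau\sqrt\lambda,\qquad\lambda=\lceil\log_2(12NT)\rceil .
\]
Then $d\le3KM^2$.

On $\Theta$ we have $\|\chi\|\ge1/2$. The first and second derivatives of $\bar\chi$ along a unit direction in $\chi$ have norm at most $1/\|\chi\|\le2$ and $2/\|\chi\|^2\le8$. Along a unit direction in $\theta$, every row therefore has first and second derivatives of $\ell_1$-norm at most $4/L$ and $24/L^2$. Its Hellinger distance from the true row is at most $\zeta:=2\|\theta-\ts\|/L$.

Each row of $P^\tau$ is within $4\tau/L\le1/4$ of its true value in $\ell_1$. Throughout $\Theta$, any two rows of $P^\tau$ are thus within total variation distance $1/2$. For a row vector $b$ with zero sum,
\begin{equation}\label{eq:contract}
\|bP^j\|_1\le2^{-\lfloor j/\tau\rfloor}\|b\|_1,
\qquad\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau .
\end{equation}

\textbf{Smoothness.} Derivatives of stochastic matrices have zero row sums. By the product rule and Eq.~\ref{eq:contract}, for every $n$,
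\begin{align*}
\|\partial_u(e_xP^nE)\|_1&\le(2\tau+1)\frac4L\le\frac{12\tau}L,\\
\|\partial_u^2(e_xP^nE)\|_1&\le(2\tau+1)\frac{24}{L^2}+2(4\tau^2+2\tau)\frac{16}{L^2}\le\frac{264\tau^2}{L^2}.
\end{align*}
Summing over at most $N$ pulled arms gives the first two bounds of Asm.~\ref{asm:smooth}.

For the third, compare the laws under $\theta$ and $\ts$ of the whole $n$-step path and the final bit. Their Hellinger affinity is at least $(1-\zeta^2/2)^{n+1}$, so the two outcome laws satisfy $\Hel^2\le(n+1)\zeta^2$. For $n>\tau\lambda$ we truncate the age, as in \citet{ortner2012} and \citet{jung2019ts}. Replacing $n$ by $\tau\lambda$ changes either law by at most $2\cdot2^{-\lambda}$ in $\ell_1$, and hence also in $\Hel^2$. By the triangle inequality, for every $n$,
\[
\Hel^2\le3(\tau\lambda+1)\zeta^2+12\cdot2^{-\lambda}
\le\frac1N\Big(\|\theta-\ts\|^2+\frac1T\Big).
\]
Summing over the pulled arms completes the verification.

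\textbf{Pilot.} Let $B=\lceil L^2d\log(2dT)\sqrt T\,\rceil$. Pull each arm continuously until $B$ transitions and $B$ bits have been observed from each of its states. This takes at most $3KMDB$ rounds in expectation. By the strong Markov property, the first $B$ samples of each row are independent draws from that row.

Chernoff's bound and $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ give $\prob(|\sqrt{\hat p}-\sqrt p|\ge x)\le2e^{-Bx^2}$ for each empirical entry $\hat p$. Let $\theta_0$ be $L$ times the vector of square roots of these entries. With probability at least $1-1/T$,
\[
\|\theta_0-\ts\|^2\le L^2d\log(2dT)/B\le T^{-1/2}.
\]
Thus Asm.~\ref{asm:pilot} holds with $\kappa=\tilde\bigO(K^2M^3DN^2\tau^2)$.

\textbf{Span.} Fix $\theta\in\Theta$ and two MDP states $\xi$ and $\tilde\xi$. For each arm, start a real and a virtual copy independently from the laws prescribed by $\xi$ and $\tilde\xi$. Let them move independently until they meet, and together afterwards. Each copy has transition matrix $P$ even given the past of both.

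A controller started at $\xi$ can simulate pulls of the virtual copies. After seeing a real state, it draws the virtual state from its conditional law given that observation and the pair recorded at the previous pull of the arm. At the first pull it uses the initial laws instead. The law of the real observation does not depend on the earlier virtual states. By induction, the recorded pairs therefore have the law of the coupled chains at the pull times.

Let the controller feed the virtual observations to an optimal discounted policy started at $\tilde\xi$. Once all pairs have met, the real and virtual mean rewards coincide. Hence $U_\gamma(\tilde\xi)-U_\gamma(\xi)$ is at most the expected time until all pairs have met.

Two rows $p,p'$ of $P^\tau$ satisfy
\[
\sum_xp_xp'_x\ge\frac1M\Big(\sum_x\min\{p_x,p'_x\}\Big)^2\ge\frac1{4M}.
\]
A pair thus meets in each block of $\tau$ rounds with probability at least $1/(4M)$. The expected time until all have met is at most
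\[
\tau\sum_{j\ge0}\min\{1,Ke^{-j/(4M)}\}\le5M\tau(1+\log K).
\]
This gives Asm.~\ref{asm:span}, and Theorem~\ref{thm:main} yields the corollary.\qed

\subsection{Proof of Cor.~\ref{cor:pomdp}}
Take orthonormal coordinates on the affine space of arrays $(P,E)$ with unit row sums. Multiply them by $L=C_0c^{-3}$, where $C_0$ is a large absolute constant. On $\Theta$, all entries are at least $c$. Exploring for $\lceil L^2\kappa_0\sqrt T\,\rceil$ rounds gives Asm.~\ref{asm:pilot}. Here $\ts$ denotes the relabeling closest to the pilot estimate. All relabelings induce the same law of observations, and our analysis conditions on the pilot, so this choice is harmless.

\textbf{Smoothness.} Fix a history of length $n$ and the next action $a$. The conditional law of the hidden path $(x_1,\dots,x_{n+1})$ is proportional to $\exp\sum_{k\le n}A_k$, where
\[
A_k=\log E(y_k\mid x_k,a_k)+\log P(x_{k+1}\mid x_k,a_k).
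\]
For signs $\varsigma_y=\pm1$, put $f=\sum_y\varsigma_yE(y\mid x_{n+1},a)$. Then $\langle\varsigma,p_\theta(z)\rangle=\E f$ under this conditional law. Using dots for $\partial_u$, and since $m\le1/c$,
\[
|f|\le1,\quad|\dot f|\le\frac1{cL},\quad\ddot f=0,\quad
|\dot A_k|\le\frac2{cL},\quad|\ddot A_k|\le\frac2{(cL)^2}.
\]
Differentiation gives
\begin{align*}
\partial_u\E f&=\E\dot f+\sum_k\Cov(f,\dot A_k),\\
\partial_u^2\E f&=\sum_k\big[2\Cov(\dot f,\dot A_k)+\Cov(f,\ddot A_k)\big]
+\sum_{k,k'}\operatorname{Cum}(f,\dot A_k,\dot A_{k'}),
\end{align*}
where $\operatorname{Cum}$ is the expected product of the three centered variables.

The conditional path is a Markov chain. Its $k$-th kernel is proportional to $P(x'\mid x,a_k)b_k(x')$ for a positive function $b_k$, so it dominates $c\,b_k/\sum_{x'}b_k(x')$. Two functions bounded by one, depending respectively on the path up to some time and on the path from $j$ steps later, therefore have covariance at most $2(1-c)^j$ in absolute value.

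Each third cumulant is a covariance across the larger of the two gaps between its variables. If $\min\{k,k'\}=n-j$, this gap is at least $\max\{0,(j-1)/2\}$, and there are $2j+1$ such ordered pairs. Summing the resulting series and maximizing over $\varsigma$,
\[
\|\partial_up_\theta(z)\|_1=\bigO(c^{-2}L^{-1}),\qquad
\|\partial_u^2p_\theta(z)\|_1=\bigO(c^{-4}L^{-2}),
\]
uniformly in the history. All entries of $p_\theta(z)$ are at least $c$, so $\Hel^2(p_\theta(z),p_{\ts}(z))\le\|p_\theta(z)-p_{\ts}(z)\|_1^2/c$. Asm.~\ref{asm:smooth} follows when $C_0$ is large enough.

\textbf{Span.} We use a convexity argument of the kind found in \citet{platzman1980}. Regard $U_\gamma$ as a function of the law $b$ of the current hidden state. It is convex. Let $\Omega$ be its span over all laws, and $\Omega'$ its span over laws with all entries at least $c$. Every updated belief is of the second kind, so the discounted Bellman equation gives $\Omega\le1+\Omega'$.

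If $b$ and $b'$ are of the second kind, then $b=cb'+(1-c)b''$ for some law $b''$. Convexity gives $U_\gamma(b)-U_\gamma(b')\le(1-c)\Omega$. Hence $\Omega'\le(1-c)\Omega$ and $\Omega\le1/c$. This gives Asm.~\ref{asm:span}, and Theorem~\ref{thm:main} yields the corollary.\qed

\end{document}
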